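\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\let\labelindent\relax
\usepackage[inline]{enumitem}
\usepackage{cite}

\newcommand{\NX}{{n_{\mathrm{x}}}}
\newcommand{\NY}{{n_{\mathrm{y}}}}
\newcommand{\NU}{{n_{\mathrm{u}}}}
\newcommand{\NP}{{n_{\mathrm{p}}}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\expct}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Afnc}{\mathcal{A}}
\newcommand{\Bfnc}{\mathcal{B}}
\newcommand{\Cfnc}{\mathcal{C}}
\newcommand{\Dfnc}{\mathcal{D}}
\newcommand{\Kfnc}{\mathcal{K}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fish}{\mathcal{I}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\rep}[1]{\underline{#1}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\Ro}{R_{\mathrm{o}}}

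\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf Global Prediction Error Identification of Invertible\\ LPV-MAX Models in Open Loop under General Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving average models with exogenous inputs (MAX) describe linear parameter-varying (LPV) systems with far fewer parameters than auto-regressive models of the same order, but their prediction error criterion is nonconvex. We show how to minimize it globally without a stochastic model of the scheduling signal. The noise parameters are lifted to a positive semidefinite matrix, and the likelihood receives a penalty that vanishes on the original model set. We assume Gaussian noise that is independent of the input and the scheduling, and known bounds on its covariance, which express that the noise filter is stable and stably invertible along the record. For a system in the model set and any such record of length $N$, with high probability, all stationary points of the lifted criterion have a mean squared error of order $d/N$. Here $d$ is the number of parameters before lifting, and the omitted factors are logarithms and a polynomial in the covariance bounds, the noise order, and the output dimension. If the bounds hold with a margin and no sample has a large leverage, as in long persistently exciting records, then there is exactly one stationary point. It is the global maximum likelihood estimate among the LPV-MAX models that obey the bounds, and it can be computed from any feasible initial point by polynomially many convex steps. The error bound tolerates undermodelling, which gives convergence rates for LPV state-space models. An example shows that the criterion without lifting can have a false local minimum under the same assumptions.
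\end{abstract}

\section{Introduction}

Much of the work on identification of \textit{linear parameter-varying state-space} (LPV-SS) models, e.g.,~\cite{Wingerden2009,Wills2011,Cox2016,Cox2021}, concerns the innovation form
\begin{subequations}\label{eq:SS}
\begin{align}
x(t\!+\!1)&=\Afnc(p(t))x(t)+\Bfnc(p(t))u(t)+\Kfnc(p(t))e(t),\\
y(t)&=\Cfnc(p(t))x(t)+\Dfnc(p(t))u(t)+e(t).
\end{align}
\end{subequations}
The state $x$, input $u$, output $y$, and scheduling signal $p$ have dimensions $\NX$, $\NU$, $\NY$, and $\NP\geq1$. The noise $e$ is white and Gaussian with zero mean and covariance $\Sigma_{\mathrm{e}}\succ0$. All five matrix functions are affine, for instance
\begin{equation}
\Afnc(p)=A_0+\sum_{i=1}^{\NP}A_ip_i .
\end{equation}

The available estimators fall broadly into three groups:
\begin{enumerate*}[label=\roman*)]
\item direct \textit{prediction error minimization} (PEM), e.g.,~\cite{Wills2011,Bemporad2025};
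\item subspace methods based on a long auto-regressive model, e.g.,~\cite{Wingerden2009}; and
\item realization from correlations or impulse responses, e.g.,~\cite{Cox2018,Mejari2019}.
\end{enumerate*}
The first group relies on local search. The second is convex, but its regressors are multi-quadratic in the shifted values of $p$ when both $\Kfnc$ and $\Cfnc$ vary. In the third, the realization step of~\cite{Cox2018} targets the process model, while~\cite{Mejari2019} also realizes the noise model but needs a white scheduling signal.

Cox and T\'oth~\cite{Cox2016} proposed to estimate a \textit{moving average model with exogenous inputs} (MAX) instead. Its coefficients are only multi-linear in $p$, and it has since become the first step of the open-loop subspace methods in~\cite{Cox2021}. The price is a nonconvex criterion. In the \textit{linear time-invariant} (LTI) case, the asymptotic criterion has no false minima for scalar ARMA models~\cite{Astrom1974}, for vector moving averages~\cite{Stoica1982}, and for the Kalman gain of a known system~\cite{Simpson2026}. In~\cite{Cox2016}, uniqueness of the stationary point is stated for LPV-MAX models with infinite data and white scheduling, and the key step is given in outline. We do not use that statement. Scheduling signals in applications are seldom white, and Section~\ref{sec:example} shows that a periodic one can already produce a false minimum.

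The question is, therefore, whether the LPV-MAX estimate can be found globally, from a finite record, for whatever scheduling signal has been measured.

We answer this question for open-loop data, Gaussian noise, and a noise filter that obeys known stability and invertibility bounds along the record. The model set is enlarged to a convex set, on which a penalized likelihood is minimized. Theorem~\ref{thm:all} shows that, with high probability, every stationary point is accurate. It needs no whiteness, stationarity, or excitation of $p$. Although lifting squares the number of noise parameters, the error depends on their original, multi-linear number. Theorem~\ref{thm:unique} adds a margin in the bounds and a leverage condition, and shows that the stationary point is then unique and equals the maximum likelihood estimate in the original, bounded model set. To our knowledge, no such guarantee was available for LPV noise models.

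Several ingredients are known. Semidefinite parametrizations of LTI moving averages appear in~\cite{Stoica2000}, and the minimum phase factor is selected by maximizing the leading block of a Gram matrix in~\cite{McLean2001}. Lifting is also standard in phase retrieval~\cite{Candes2013}. Likelihoods with linearly parametrized covariance are studied in~\cite{Zwiernik2017}, for independent replications. Our gradient inequality is of the type used in~\cite{Hardt2018}, and bounds on all stationary points of nonconvex estimators appear in~\cite{Loh2015}. The new elements are the penalty, the identity that controls it for an arbitrary time variation, and the resulting analysis of a single record.

Section~\ref{sec:lift} introduces the lifted representation, and Section~\ref{sec:ident} contains the main results. They are applied to LPV-SS models in Section~\ref{sec:SS}. The example follows in Section~\ref{sec:example} and the conclusions in Section~\ref{sec:conclusion}.

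\section{Lifted Impulse Response Representation}\label{sec:lift}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms, and $\|\cdot\|$ and $\fro{\cdot}$ for the spectral and Frobenius norms. For a record of length $N$, let $M=N\NY$, and let $\rep{W}=I_N\otimes W$ for any matrix $W$.

If $x(1)=0$, then~\eqref{eq:SS} gives
\begin{equation}\label{eq:IIR}
y(t)=\sum_{j=0}^{t-1}g_j(t)u(t\!-\!j)+e(t)+\sum_{j=1}^{t-1}h_j(t)e(t\!-\!j).
\end{equation}
With $p_0=1$, the Markov coefficients of the noise part are
\begin{equation}\label{eq:subMarkov}
h_j(t)=\sum_{\eta}\mathtt{h}_\eta\,p_\eta(t),\qquad p_\eta(t)=\prod_{i=0}^{j}p_{\eta_i}(t-i).
\end{equation}
The sum is over $\eta\in\{0,\ldots,\NP\}^{j+1}$, and the matrices $\mathtt{h}_\eta=C_{\eta_0}A_{\eta_1}\cdots A_{\eta_{j-1}}K_{\eta_j}$ are the \textit{sub-Markov parameters}. The $g_j$ have a similar expansion. The LPV-MAX model of~\cite{Cox2016} truncates both sums in~\eqref{eq:IIR} and treats the sub-Markov parameters as free. Let $n\geq1$ be its noise order. After stacking the samples, it reads
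\begin{equation}\label{eq:model}
y=\Phi\beta+H(\Theta)\varepsilon,\qquad H(\Theta)=I+\Psi\rep{\Theta},
\end{equation}
where $\varepsilon\in\sR^M$ is the prediction error. The vector $\beta\in\sR^{d_{\mathrm{b}}}$ holds the process parameters, $\Theta\in\sR^{m\times\NY}$ stacks the $\mathtt{h}_\eta$, and $\Phi$ and $\Psi$ are determined by $u$ and $p$.

We use only one structural property: the $\NY\times m$ blocks $\Psi_{ts}$ of $\Psi$ vanish unless $1\leq t-s\leq n$. Hence, the results cover any linear parametrization of this form. In particular, $H$ is block lower triangular and $\det H=1$.

Let $\Psi_s$ be the $s$-th block column of $\Psi\neq0$. We discard parameter directions that have no effect on the record and change coordinates linearly, so that
\begin{equation}\label{eq:normal}
\Phi^\top\Phi=I,\qquad \sum_{s=1}^N\Psi_s^\top\Psi_s=I_m .
\end{equation}
This leaves the model set unchanged and requires no excitation. In these coordinates, $\fro{\Theta-\Theta'}=\fro{H(\Theta)-H(\Theta')}$. Put $d=d_{\mathrm{b}}+m\NY+n_{\mathrm{y}}^2$, which counts the parameters together with the noise covariance.

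Let $E_s$ be the $s$-th block column of $I_M$. For a symmetric matrix $X$ of size $\NY+m$, define the linear map
\begin{equation}\label{eq:R}
R(X)=\sum_{s=1}^N\begin{bmatrix}E_s&\Psi_s\end{bmatrix}X\begin{bmatrix}E_s&\Psi_s\end{bmatrix}^\top .
\end{equation}

\begin{lem}[Lifted representation]\label{lem:lift}
Every $X\succeq0$ with leading $\NY\times\NY$ block $\Sigma\succ0$ can be written uniquely as
\begin{equation}\label{eq:X}
X=\begin{bmatrix}I\\ \Theta\end{bmatrix}\Sigma\begin{bmatrix}I\\ \Theta\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&Z\end{bmatrix},\qquad Z\succeq0 .
\end{equation}
Then $R(X)=H(\Theta)\rep{\Sigma}H(\Theta)^\top+\Psi\rep{Z}\Psi^\top$ and
\begin{equation}\label{eq:pen}
\Pi(X):=\log\det R(X)-N\log\det\Sigma\geq0,
\end{equation}
with equality if and only if $Z=0$. \hfill$\square$
\end{lem}
\begin{proof}
The matrix $Z$ is the Schur complement of $\Sigma$, and the formula for $R(X)$ follows by substitution. Its first term is positive definite with determinant $(\det\Sigma)^N$. Its second term is positive semidefinite with trace $\Tr Z$, by~\eqref{eq:normal}.
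\end{proof}

Thus $R(X)$ is the covariance of an LPV-MAX noise model with an additional white noise source of covariance $Z$. The original models are those with $Z=0$.

\section{Identification of the Lifted MAX Model}\label{sec:ident}

\subsection{Problem Setting}

The Gaussian prediction error criterion of~\eqref{eq:model} is
\begin{equation}\label{eq:V}
V(\beta,\Theta,\Sigma)=\varepsilon^\top\rep{\Sigma}^{-1}\varepsilon+N\log\det\Sigma .
\end{equation}
Up to a constant, it is minus twice the log-likelihood. For $\NY=1$, eliminating $\Sigma$ gives an increasing function of the $\ell_2$ loss in~\cite{Cox2016}.

PEM theory usually restricts the search to uniformly stable predictors~\cite{Ljung1999}. Here, we bound the eigenvalues of the noise covariance from both sides, which bounds both $H$ and $H^{-1}$ when $Z=0$. After rescaling $y$, the lower bound is one. Fix $\kappa\geq4$ and let
\begin{equation}
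\Xset=\{X\succeq0:\ I\preceq R(X)\preceq\kappa I\}.
\end{equation}
This set is convex. The first diagonal block of $R(X)$ is $\Sigma$, so that $I\preceq\Sigma\preceq\kappa I$ on $\Xset$. The set is compact, since
\begin{equation}\label{eq:compact}
\Tr R(X)=N\Tr\Sigma+\Tr(\Theta\Sigma\Theta^\top+Z)\leq\kappa M .
\end{equation}
With $\tilde y=y-\Phi\beta$, $R=R(X)$, and $\mu=1/(2\kappa)$, the \textit{lifted criterion} is
\begin{equation}\label{eq:J}
J(\beta,X)=\tilde y^\top R^{-1}\tilde y+\log\det R+\mu\,\Pi(X).
\end{equation}
By Lemma~\ref{lem:lift}, $J=V$ whenever $Z=0$.

For $\tau\geq0$, we call $(\beta,X)$ with $X\in\Xset$ \textit{$\tau$-stationary} if $\nabla_\beta J=0$ and
\begin{equation}\label{eq:stat}
\langle\nabla_XJ(\beta,X),X-X'\rangle\leq\tau\quad\text{for all }X'\in\Xset .
\end{equation}
For $\tau=0$, we call it \textit{stationary}. Every local minimum is stationary, including those on the boundary of $\Xset$.

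The following assumptions are used throughout:
\begin{enumerate}[label=\bfseries A\arabic*,ref=A\arabic*]
\item\label{ass:data} The matrices $\Phi$ and $\Psi$ are deterministic, and $y=\bar y+v$ with $\bar y$ deterministic, $v\sim\mathcal{N}(0,\Ro)$, and $\Ro\preceq\kappa I$.
\item\label{ass:ref} There is a deterministic \textit{reference model} $(\beta_*,\Theta_*,\Sigma_*)$ whose lift $X_*$, with $Z=0$, belongs to $\Xset$.
\end{enumerate}
Random $u$ and $p$ that are independent of $e$ are covered by conditioning. Write $H_*=H(\Theta_*)$, $R_*=R(X_*)$, and $b=\bar y-\Phi\beta_*$. The \textit{misfit} of the reference model is
\begin{equation}
a=|b|^2+\fro{\Ro-R_*}^2 .
\end{equation}
If the system is in the model set, we take it as the reference and $a=0$. Otherwise, $a$ accounts for truncation and initial conditions.

With $z=\Phi(\beta-\beta_*)$ and $\Delta=R-R_*$, the total error of $(\beta,X)$ is
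\begin{multline}\label{eq:err}
\Err=|z|^2+\fro{\Theta-\Theta_*}^2+N\fro{\Sigma-\Sigma_*}^2\\+\Tr Z+\fro{\Delta}^2 .
\end{multline}
Thus $\Err/N$ bounds the mean squared errors of the simulated output and of the noise Markov coefficients along the record, as well as the squared error of $\Sigma$.

Finally, fix $\delta\in(0,\frac12)$ and put
\begin{equation}
w=(n+1)\NY,\qquad \ell=\log(\kappa wN/\delta).
\end{equation}
The symbol $\cc$ denotes a power of $\kappa w$ with an absolute exponent, which may change from line to line. It does not depend on $N$, $d$, $\delta$, $u$, or $p$.

\subsection{Stationary points}

The first lemma is deterministic. It shows that, apart from one data dependent term, the gradient points away from the reference model on all of $\Xset$. Let $F=R^{-1}\Delta R^{-1}$.

\begin{lem}\label{lem:grad}
Under~\ref{ass:ref}, for all $\beta$ and all $X\in\Xset$,
\begin{equation}\label{eq:grad}
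\langle\nabla_XJ,X\!-\!X_*\rangle\geq\frac{\Err-|z|^2}{4\kappa^3}-\Tr\big((\tilde y\tilde y^\top\!-R_*)F\big).
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
For a matrix $W$ with positive eigenvalues, let $\varphi(W)=\Tr(W-I)-\log\det W\geq0$. Put $D=H-H_*$ and $Q=Z+(\Theta-\Theta_*)\Sigma(\Theta-\Theta_*)^\top$. By Lemma~\ref{lem:lift},
\begin{equation}\label{eq:expand}
R=H_*\rep{\Sigma}H_*^\top+D\rep{\Sigma}H_*^\top+H_*\rep{\Sigma}D^\top+\Psi\rep{Q}\Psi^\top .
\end{equation}
Multiply by $R_*^{-1}=H_*^{-\top}\rep{\Sigma}_*^{-1}H_*^{-1}$ and take traces. The first term gives $N\Tr(\Sigma_*^{-1}\Sigma)$. The two cross terms give zero, because $H_*^{-1}D$ is strictly block lower triangular. Moreover,
\begin{equation}\label{eq:logdet}
\log\det(R_*^{-1}R)=\Pi+N\log\det(\Sigma_*^{-1}\Sigma).
\end{equation}
Subtraction yields the identity
\begin{equation}\label{eq:identity}
\Pi+\varphi(R_*^{-1}R)=N\varphi(\Sigma_*^{-1}\Sigma)+\Tr(R_*^{-1}\Psi\rep{Q}\Psi^\top).
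\end{equation}
The last term is at least $\Tr Q/\kappa$, and $\Tr Q\geq\Tr Z+\fro{\Theta-\Theta_*}^2$. The Hessian of $-\log\det$ is at least $\kappa^{-2}$ on the segment from $\Sigma_*$ to $\Sigma$, so that $\varphi(\Sigma_*^{-1}\Sigma)\geq\fro{\Sigma-\Sigma_*}^2/(2\kappa^2)$. Hence,
\begin{equation}\label{eq:lower}
\Pi+\varphi(R_*^{-1}R)\geq\frac{\Err-|z|^2-\fro{\Delta}^2}{2\kappa^2}.
\end{equation}

Next, let $\omega=\Tr(\Delta F)$. Differentiating~\eqref{eq:J} and using $\Tr(R^{-1}\Delta)=\omega+\Tr(R_*F)$ gives
\begin{multline*}
\langle\nabla_XJ,X-X_*\rangle=\omega+\mu\langle\nabla\Pi,X-X_*\rangle\\-\Tr\big((\tilde y\tilde y^\top-R_*)F\big).
\end{multline*}
By~\eqref{eq:logdet},
\begin{align*}
\langle\nabla\Pi,X-X_*\rangle&=N\Tr(\Sigma^{-1}\Sigma_*)-\Tr(R^{-1}R_*)\\
&=\Pi+N\varphi(\Sigma^{-1}\Sigma_*)-\varphi(R^{-1}R_*).
\end{align*}
The eigenvalues $\sigma_i$ of $R^{-1}R_*$ are at least $1/\kappa$, and $\omega=\sum_i(\sigma_i-1)^2$. Therefore,
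\begin{equation*}
\varphi(R^{-1}R_*)+\varphi(R_*^{-1}R)=\sum_i\frac{(\sigma_i-1)^2}{\sigma_i}\leq\kappa\omega .
\end{equation*}
As $\mu\kappa=\frac12$, we obtain
\begin{equation*}
\omega+\mu\langle\nabla\Pi,X-X_*\rangle\geq\frac{\omega}{2}+\mu\big(\Pi+\varphi(R_*^{-1}R)\big).
\end{equation*}
The claim follows from~\eqref{eq:lower} and $\omega\geq\fro{\Delta}^2/\kappa^2$.
\end{proof}

The scheduling signal enters this proof only through the triangular form of $\Psi$. This is why no moment conditions on $p$ arise.

The effect of the noise is collected in $T=T_1+T_2$, where
\begin{subequations}\label{eq:T}
\begin{align}
T_1&=v^\top Fv-\Tr(\Ro F),\\
T_2&=v^\top\big(2F(b-z)+4\kappa^2R^{-1}z\big).
\end{align}
\end{subequations}
A dimension count over $\Xset$ would cost order $m^2$ in a uniform bound on $T$. The term $\Tr Z$ in~\eqref{eq:err}, which the penalty provides, reduces this cost to order $d$.

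\begin{lem}\label{lem:noise}
Under~\ref{ass:data} and~\ref{ass:ref}, with probability at least $1-\delta$,
\begin{equation}
T\leq\frac{\Err}{8\kappa^3}+\cc\,(\ell^3d+a)
\end{equation}
for all $X\in\Xset$ and all $\beta$ with $|z|^2\leq\kappa|v+b|^2$. \hfill$\square$
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

This leads to the first main result.

\begin{thm}\label{thm:all}
Let~\ref{ass:data} and~\ref{ass:ref} hold. With probability at least $1-\delta$, for every $\tau\geq0$, every $\tau$-stationary point of $J$ satisfies
\begin{equation}\label{eq:main}
\frac{\Err}{N}\leq\cc\,\frac{\ell^3d+a+\tau}{N}.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
We have $\tilde y=v+b-z$. The condition $\nabla_\beta J=0$ gives
\begin{equation*}
z^\top R^{-1}z=z^\top R^{-1}(v+b).
\end{equation*}
By the Cauchy--Schwarz inequality, $|z|^2\leq\kappa|v+b|^2$, so Lemma~\ref{lem:noise} applies. Multiplying the same equation by $4\kappa^2$ and using $4\kappa^2|z||b|\leq\kappa|z|^2+4\kappa^3|b|^2$ gives
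\begin{equation}\label{eq:betaIneq}
3\kappa|z|^2\leq4\kappa^2z^\top R^{-1}v+4\kappa^3a .
\end{equation}
Since $\|F\|\leq\kappa$ and $\fro{F}\leq\fro{\Delta}$, Lemma~\ref{lem:grad} and~\eqref{eq:stat} with $X'=X_*$ give
\begin{multline}\label{eq:XIneq}
\frac{\Err-|z|^2}{4\kappa^3}\leq\tau+T_1+2v^\top F(b-z)\\+\sqrt{a\Err}+2\kappa a+2\kappa|z|^2 .
\end{multline}
The sum of~\eqref{eq:betaIneq} and~\eqref{eq:XIneq} implies
\begin{equation*}
\frac{\Err}{4\kappa^3}\leq\tau+T+\sqrt{a\Err}+6\kappa^3a .
\end{equation*}
Now insert Lemma~\ref{lem:noise} and $\sqrt{a\Err}\leq\Err/(16\kappa^3)+4\kappa^3a$.
\end{proof}

For $a=\tau=0$, and apart from the factor $\cc\,\ell^3$, this is the error of a linear regression with $d$ parameters. The bound is informative even if $N$ is much smaller than the number of entries of $X$.

\subsection{Global minimum}

We now show that the enlargement of the model set disappears at the solution. Define the \textit{leverages}
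\begin{equation}
\lambda_s=\|\Psi_s\|^2,\qquad\lambda=\max_s\lambda_s
\end{equation}
in the coordinates~\eqref{eq:normal}. One more assumption is needed:
\begin{enumerate}[label=\bfseries A\arabic*,ref=A\arabic*,resume]
\item\label{ass:lev} The reference model satisfies $2I\preceq R_*\preceq\frac{\kappa}{2}I$, and
\begin{equation*}
\cc_0\,\lambda\,\ell\,(\ell^3d+a)\leq1,
\end{equation*}
where $\cc_0$ is a power of $\kappa w$ with a sufficiently large absolute exponent.
\end{enumerate}
Suppose that $p$ is bounded and persistently exciting, in the sense that the smallest eigenvalue of $\frac1N\sum_s\Psi_s^\top\Psi_s$, before normalization, stays away from zero. Then $\lambda=O(1/N)$. For a fixed model structure and bounded $a$, the second part of~\ref{ass:lev} thus holds for all large $N$.

Use the coordinates $\theta=(\beta,\Theta,\sqrt{N}\Omega)$ with $\Omega=\Sigma^{-1}$, equipped with the Euclidean norm. Let $r=\cc\,(\ell^3d+a)$ be the bound on $\Err$ from Theorem~\ref{thm:all} for $\tau=1$. Put $\zeta=\sqrt{\lambda\ell r}$ and
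\begin{equation*}
\Uset=\{(\theta,Z):\ |\theta-\theta_*|\leq3\sqrt r,\ Z\succeq0,\ \Tr Z\leq r\}.
\end{equation*}
Let $\Fish$ be the Fisher information for $\theta$ of the reference model.

\begin{lem}\label{lem:local}
Under~\ref{ass:data}--\ref{ass:lev}, we have $\kappa^{-1}I\preceq2\Fish\preceq\cc I$. With probability at least $1-\delta$, the following hold everywhere on $\Uset$:
\begin{enumerate}[label=\roman*)]
\item $I\prec R\prec\kappa I$;
\item $\nabla_ZJ\succ0$;
\item $\|\nabla^2V(\theta)-2\Fish\|\leq\cc\,\zeta\leq1/(2\kappa)$. \hfill$\square$
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{thm:unique}
Let~\ref{ass:data}--\ref{ass:lev} hold. With probability at least $1-2\delta$, the criterion $J$ has exactly one stationary point. It has $Z=0$, and its parameter $\hat\theta$ is the unique global minimizer of $V$ among all models~\eqref{eq:model} with $I\preceq H\rep{\Sigma}H^\top\preceq\kappa I$. \hfill$\square$
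\end{thm}
\begin{proof}
Work on the events of Theorem~\ref{thm:all} and Lemma~\ref{lem:local}. On $\Xset$, we have $\fro{\Omega-\Omega_*}\leq\fro{\Sigma-\Sigma_*}$. Hence, every $1$-stationary point satisfies
\begin{equation}\label{eq:near}
|\theta-\theta_*|\leq\sqrt r,\qquad\Tr Z\leq r .
\end{equation}
Consider a stationary point. By i), replacing $Z$ by zero is feasible, so~\eqref{eq:stat} gives $\langle\nabla_ZJ,Z\rangle\leq0$. By ii), this forces $Z=0$. By i) again, all small changes of $\theta$ with $Z=0$ are feasible, so that $\nabla V(\theta)=0$. By iii), $V$ is strictly convex on the ball $|\theta-\theta_*|\leq3\sqrt r$. Thus there is at most one stationary point.

As $\Xset$ is compact and $J$ is coercive in $\beta$, uniformly in $X$, a global minimizer of $J$ exists. It is stationary and hence unique. The last claim follows because $J=V$ for $Z=0$.
\end{proof}

Consequently, the estimate is asymptotically efficient, even for a nonstationary scheduling signal.

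\begin{cor}\label{cor:clt}
Let $N\to\infty$ with $\kappa$ and all dimensions fixed. Suppose that~\ref{ass:data} and~\ref{ass:ref} hold with $a=0$ and $2I\preceq R_*\preceq\frac\kappa2I$, and that $\lambda\log^4N\to0$. Then $\Fish^{1/2}(\hat\theta-\theta_*)$ converges in distribution to $\mathcal{N}(0,I)$. \hfill$\square$
\end{cor}
\begin{proof}
Take $\delta=1/N$. Then $\zeta\to0$ and~\ref{ass:lev} holds eventually. By iii), with probability tending to one,
\begin{equation*}
\hat\theta-\theta_*=-\big(2\Fish+o(1)\big)^{-1}\nabla V(\theta_*).
\end{equation*}
The vector $\nabla V(\theta_*)$ has mean zero and covariance $4\Fish$. By~\eqref{eq:Vdot} in the Appendix, its component along any unit vector is a polynomial of degree two in $v$, whose quadratic part has spectral norm $O(\sqrt\lambda)$. After diagonalization, it equals $\sum_i\big(\sigma_i(\gamma_i^2-1)+s_i\gamma_i\big)$ with independent standard Gaussian $\gamma_i$, bounded variance, and $\max_i|\sigma_i|\to0$. Its log-characteristic function at $t$ is $-\frac{t^2}{2}\sum_i(2\sigma_i^2+s_i^2)+o(1)$. The Cram\'er--Wold theorem completes the proof.
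\end{proof}

\subsection{Iterative solution}

Under Theorem~\ref{thm:unique}, any method that finds a stationary point of $J$ finds $\hat\theta$. For an explicit bound, we use the conditional gradient method, see, e.g.,~\cite{Lacoste2016}. Let $\Gamma=2\kappa^3|y|^2+\kappa M$ and start from any $X\in\Xset$, for instance $X=\diag(I,0)$.
\begin{enumerate}
\item Minimize $J(\cdot,X)$ over $\beta$ by weighted least squares.
\item Find $X'\in\Xset$ that minimizes $\langle\nabla_XJ,X'\rangle$. This is a semidefinite program with blocks of sizes $\NY+m$ and $M$.
\item Stop if $\langle\nabla_XJ,X-X'\rangle\leq1$. Otherwise, replace $X$ by $X+(X'-X)/\Gamma$ and return to step 1.
\end{enumerate}

\begin{thm}\label{thm:alg}
The iteration stops at a $1$-stationary point after at most $2\Gamma^2$ updates. On the event of Theorem~\ref{thm:unique}, gradient descent on $V$ from the resulting $\theta$, with step size $1/\cc$, comes within $\epsilon$ of $\hat\theta$ in $\cc\log(2+r/\epsilon)$ steps. \hfill$\square$
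\end{thm}
\begin{proof}
After step 1, $|\tilde y|^2\leq\kappa|y|^2$ and
\begin{equation*}
0\leq J\leq|y|^2+(1+\mu)M\log\kappa\leq\Gamma .
\end{equation*}
Consider the segment from $X$ to $X'$ with $\beta$ fixed. The second derivative of $\tilde y^\top R^{-1}\tilde y$ is at most $2\kappa^2|\tilde y|^2$, that of $-\mu N\log\det\Sigma$ is at most $\kappa M/2$, and $\log\det R$ is concave. The total is at most $\Gamma$. Hence, each update lowers $J$ by at least $1/(2\Gamma)$, which proves the first claim.

By~\eqref{eq:near}, the resulting $\theta$ lies in the ball of radius $2\sqrt r$ around $\hat\theta$. On this ball, Lemma~\ref{lem:local} gives $(2\kappa)^{-1}I\preceq\nabla^2V\preceq\cc I$. With this $\cc$, each gradient step reduces the distance to $\hat\theta$ at least by the factor $1-1/(2\kappa\cc)$.
\end{proof}

\section{LPV-SS Realization}\label{sec:SS}

The system~\eqref{eq:SS} generally has an infinite impulse response, which Theorem~\ref{thm:all} handles through the misfit $a$. Let $H_{\mathrm{o}}$ be its untruncated noise filter, so that $\Ro=H_{\mathrm{o}}\rep{\Sigma}_{\mathrm{e}}H_{\mathrm{o}}^\top$. We consider two model structures.

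The first is the LPV-MAX model with both orders equal to $n$. The second applies if $\Afnc$ and $\Cfnc$ are known. Then $\bar y$ is linear in $\{B_i,D_i\}$, which defines $\Phi$. The matrix $\Theta$ stacks $K_0,\ldots,K_\NP$, and, for $1\leq t-s\leq n$,
\begin{multline}\label{eq:gain}
\Psi_{ts}=\Cfnc(p(t))\Afnc(p(t-1))\cdots\Afnc(p(s+1))\\ \cdot\big(\begin{bmatrix}1&p(s)^\top\end{bmatrix}\otimes I_\NX\big).
\end{multline}
In this structure, $d$ does not grow with $n$. Below, $\tilde O$ hides powers of $\log N$ and constants independent of $N$.

\begin{cor}\label{cor:SS}
Let the data be generated by~\eqref{eq:SS} with $x(1)=0$ and bounded deterministic $u$ and $p$. Suppose that $2I\preceq\Ro\preceq\frac\kappa2I$ for all $N$, and that, for some $\rho\in(0,1)$,
\begin{equation*}
\|\Afnc(p(t-1))\cdots\Afnc(p(s))\|=O(\rho^{t-s})
\end{equation*}
uniformly in $t>s$. Then, almost surely and uniformly over the $1$-stationary points of $J$,
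\begin{equation*}
\frac{|\Phi\beta-\bar y|^2+\fro{H-H_{\mathrm{o}}}^2}{N}+\fro{\Sigma-\Sigma_{\mathrm{e}}}^2=\tilde O(N^{-\alpha})
\end{equation*}
in each of the following cases:
\begin{enumerate}[label=\roman*)]
\item the LPV-MAX structure, with
\begin{equation*}
n=\Big\lceil\frac{\log N}{\log((1\!+\!\NP)\rho^{-2})}\Big\rceil,\quad\alpha=\frac{\log\rho^{-2}}{\log((1\!+\!\NP)\rho^{-2})};
\end{equation*}
\item the structure~\eqref{eq:gain}, with $n=\lceil\log N/\log\rho^{-2}\rceil$ and $\alpha=1$. \hfill$\square$
\end{enumerate}
\end{cor}
\begin{proof}
Take the truncated system as the reference. The entries of $b$, and the norms $\|H_{\mathrm{o}}-H_*\|$ and $\|\Ro-R_*\|$, are $O(\rho^n)$. Hence,~\ref{ass:ref} holds for large $N$, and both $a$ and $\fro{H_{\mathrm{o}}-H_*}^2$ are $O(N\rho^{2n})=O(N^{1-\alpha})$. In case i), $d=O((1+\NP)^n)=O(N^{1-\alpha})$. In case ii), $d=O(1)$. Since $w=O(\log N)$, Theorem~\ref{thm:all} with $\delta=N^{-2}$ and the Borel--Cantelli lemma give the claim.
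\end{proof}

In case i), $\fro{H-H_{\mathrm{o}}}^2$ is a sum over the lags. Suppose that, at a fixed lag $j$, the Gram matrix of the products $p_\eta(t)$ in~\eqref{eq:subMarkov} has its smallest eigenvalue of order $N$. Then the $\mathtt{h}_\eta$ of that lag are estimated with squared error $\tilde O(N^{-\alpha})$. No excitation is needed on the growing window $n$.

The basis reduced Ho-Kalman step of~\cite{Cox2016,Cox2018} can now be applied. Suppose that the Hankel matrix of the $\mathtt{h}_\eta$ has a nonsingular $\NX\times\NX$ submatrix $\mathcal{H}=\mathcal{O}\mathcal{R}$, where $\mathcal{O}$ and $\mathcal{R}$ are the selected observability rows and reachability columns. The matrices
\begin{equation*}
\mathcal{H}^{-1}(\mathcal{O}A_i\mathcal{R}),\qquad\mathcal{H}^{-1}(\mathcal{O}K_i),\qquad C_i\mathcal{R}
\end{equation*}
are $A_i$, $K_i$, and $C_i$ in another state basis. They are locally smooth functions of finitely many $\mathtt{h}_\eta$. If the corresponding lags are excited as above, these matrices are recovered at the same rate.

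\section{Example}\label{sec:example}

Consider~\eqref{eq:SS} with scalar signals, no input, $\Sigma_{\mathrm{e}}=1$, $\Afnc=0$, $\Cfnc(p)=p$, and $\Kfnc(p)=5p$, that is,
\begin{equation*}
y(t)=e(t)+5p(t)p(t-1)e(t-1).
\end{equation*}
Let $p$ repeat the pattern $0,0,1,1,1$. The first order LPV-MAX model has four parameters. Equivalently, its coefficient $\hat h_1(t)$ takes four free values $\vartheta_1$, $\vartheta_2$, $\vartheta_3$, and $\vartheta$ on the pairs $(p(t),p(t-1))=(0,1)$, $(0,0)$, $(1,0)$, and $(1,1)$. The true values are $(0,0,0,5)$.

The variance $P(t)$ of $\varepsilon(t)-e(t)$ satisfies
\begin{equation*}
P(t)=\big(h_1(t)-\hat h_1(t)\big)^2+\hat h_1(t)^2P(t-1).
\end{equation*}
Averaging over a period shows that the asymptotic $\ell_2$ loss obeys
\begin{equation*}
V_\infty\geq1+\tfrac15\big(\vartheta_1^2+\vartheta_2^2+\vartheta_3^2+(\vartheta-5)^2(2+\vartheta^2)\big),
\end{equation*}
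with equality if $\vartheta_1=\vartheta_2=\vartheta_3=0$. The quartic in $\vartheta$ has derivative $2(\vartheta-5)(2\vartheta-1)(\vartheta-2)$. Hence, $(0,0,0,\frac12)$ is a strict local minimum. Its loss is $10.1125$, while the true model has loss $1$.

For both models, $H$ is block diagonal with a repeated $5\times5$ block. After rescaling $y$, both therefore lie in $\Xset$ with the margin of~\ref{ass:lev}, for a $\kappa$ independent of $N$. Furthermore, $a=0$ and $\lambda=O(1/N)$. So Theorem~\ref{thm:unique} applies for large $N$: with high probability, the lifted criterion has a single stationary point, although the original criterion has a false minimum.

\section{Conclusions}\label{sec:conclusion}

A lifted and penalized prediction error criterion for LPV-MAX models has been analysed for open-loop data, Gaussian noise, and known bounds on the noise covariance. For any scheduling record along which these bounds hold, all its stationary points are accurate with high probability, and the error is governed by the multi-linear number of parameters. Under a margin and a leverage condition, the only stationary point is the maximum likelihood estimate over the bounded model set, and it is reached from any feasible initial point.

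The results do not cover feedback from the output to the input or the scheduling signal, nor noninvertible noise filters. The computational cost is polynomial in the size of the LPV-MAX problem, but the number of sub-Markov parameters still grows exponentially with the model order. The exponents in $\cc$ and the iteration count have not been optimized.

\appendix[Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:local}]

We use four standard facts. The second is~\cite[Thm.~4.1.1]{Tropp2015}, and the others can be found in~\cite{Vershynin2018}. Their implied constants are absolute.
\begin{enumerate}[label=\bfseries F\arabic*,ref=F\arabic*]
\item\label{f:SF} If centred Gaussian processes satisfy $\expct(U_i-U_j)^2\leq\expct(U'_i-U'_j)^2$ for all $i,j$, then $\expct\sup U\leq\expct\sup U'$. For $k\geq2$, the $L^k$ norm of $\sup U-\expct\sup U$ is $O\big((k\sup_i\expct U_i^2)^{1/2}\big)$.
\item\label{f:Tropp} A symmetric $m\times m$ matrix $W$ with centred, jointly Gaussian entries satisfies $\expct\|W\|\leq(2\|\expct W^2\|\log2m)^{1/2}$.
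\item\label{f:HW} For a standard Gaussian vector $\gamma$ and a fixed matrix $W$, $|\gamma^\top W\gamma-\Tr W|=O(\fro{W}\sqrt s+\|W\|s)$ with probability at least $1-2e^{-s}$.
\item\label{f:net} There is a set of at most $9^d$ unit vectors in $\sR^d$ on which every quadratic form attains at least half of its maximal modulus on the unit sphere.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:noise}}

In this proof, $r$ is a variable radius. Let $\Sset_r$ be the set of $(\beta,X)$ with $X\in\Xset$ and $\Err\leq r$.

First, we use the band structure, as in~\cite{Demko1984}. The entries $R_{ij}$ vanish for $|i-j|\geq w$. In the series
\begin{equation*}
R^{-1}=\kappa^{-1}\sum_{k\geq0}(I-R/\kappa)^k,
\end{equation*}
the $k$-th power has spectral norm at most $(1-1/\kappa)^k$ and at most $2kw+1$ nonzero entries per row. By the Cauchy--Schwarz and Jensen inequalities, the absolute row sums of $R^{-1}$ are at most $\sqrt{2w\kappa}$. Those of $\Delta$ are at most $\kappa\sqrt{2w}$. Also, a matrix $W$ with at most $2w$ nonzero entries per row satisfies
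\begin{equation}\label{eq:band}
|W\xi|\leq\sqrt{2w}\,\fro{W}|\xi|_\infty .
\end{equation}
For $X,X'\in\Xset$ and $W=R-R'$, we have $R^{-1}-R'^{-1}=-R^{-1}WR'^{-1}$ and
\begin{multline*}
F-F'=-R^{-1}WR'^{-1}\Delta R^{-1}+R'^{-1}WR^{-1}\\-R'^{-1}\Delta'R^{-1}WR'^{-1}.
\end{multline*}
Bound the factors to the left of $W$ by their spectral norms and those to the right by their row sums. This gives, for all $\xi$,
\begin{equation}\label{eq:Lip}
|(F\!-\!F')\xi|+|(R^{-1}\!-\!R'^{-1})\xi|\leq\cc\,|\xi|_\infty\fro{R\!-\!R'}.
\end{equation}

Second, we bound the Gaussian width of $\Sset_r$. Let $G$ be an $M\times M$ matrix with independent standard Gaussian entries, and fix $\nu\in(0,1]$. Put
\begin{equation*}
\Delta_\nu=\sum_{s:\,\lambda_s\leq\nu}\Psi_sQ\Psi_s^\top,
\end{equation*}
with $Q$ as in~\eqref{eq:expand}. By~\eqref{eq:normal}, at most $m/\nu$ indices have $\lambda_s>\nu$. For each of them, $\Psi_sQ\Psi_s^\top$ is supported on at most $w^2$ fixed entries. By~\eqref{eq:expand}, $\Delta-\Psi\rep{Q}\Psi^\top$ is linear in $\Sigma-\Sigma_*$ and $(\Theta-\Theta_*)\Sigma$. Hence, $\Delta-\Delta_\nu$ lies in a fixed linear space of dimension at most $d+w^2m/\nu\leq\cc\,d/\nu$.

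Let $G_1$ be the orthogonal projection of $G$ on this space and $G_2=G-G_1$. Then
\begin{equation*}
\langle G,\Delta\rangle=\langle G_1,\Delta\rangle+\langle G_2,\Delta_\nu\rangle .
\end{equation*}
The expected supremum of the first term over $\Sset_r$ is at most $\cc\sqrt{dr/\nu}$. Since $G_1$ is centred and independent of $G_2$, Jensen's inequality allows us to replace $G_2$ by $G$ in the second. On $\Sset_r$, we have $Q\succeq0$ and $\Tr Q\leq\kappa r$. With $\bar G=(G+G^\top)/2$, this gives
\begin{equation*}
\langle G,\Delta_\nu\rangle\leq\kappa r\,\Big\|\sum_{s:\,\lambda_s\leq\nu}\Psi_s^\top\bar G\Psi_s\Big\|.
\end{equation*}
Split the sum by the residue of $s$ modulo $n$. Within a class, the $\Psi_s$ have disjoint row supports, so the terms are independent. For symmetric $W$, we have $\expct\,\bar GW\bar G=\frac12(W+I\Tr W)$. As $\Tr(\Psi_s\Psi_s^\top)\leq w\lambda_s$, it follows that
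\begin{equation*}
\expct(\Psi_s^\top\bar G\Psi_s)^2\preceq w\nu\,\Psi_s^\top\Psi_s .
\end{equation*}
By~\eqref{eq:normal} and~\ref{f:Tropp}, the sum over a class has expected norm at most $\sqrt{2w\nu\log2m}$. A rank count in~\eqref{eq:normal} gives $m\leq wN$, so that $\log2m\leq\ell$. With an independent standard Gaussian vector $\gamma$, we conclude that
\begin{equation}\label{eq:width}
\expct\sup_{\Sset_r}\big(\gamma^\top(\beta\!-\!\beta_*)+\langle G,\Delta\rangle\big)\leq\cc\big(\sqrt{dr/\nu}+r\sqrt{\nu\ell}\big).
\end{equation}

Let $k$ be a sufficiently large absolute multiple of $\ell$, and let $\xi\sim\mathcal{N}(0,\Ro)$. Suppose that $f:\Sset_r\to\sR^M$ vanishes at the reference model and is $\Lambda$-Lipschitz as a function of $(\beta,R)$, for the Euclidean and Frobenius norms. Then~\ref{f:SF} and~\eqref{eq:width} yield
\begin{equation}\label{eq:process}
\Big\|\sup_{\Sset_r}\xi^\top f\Big\|_{L^k}\leq\cc\,\Lambda\,\psi(r),
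\end{equation}
where $\psi(r)=\sqrt{dr/\nu}+r\sqrt{\nu\ell}+\sqrt{\ell r}$.

Third, we bound $T$ on $\Sset_r$ for $r\geq a$. Let $v'$ be an independent copy of $v$. The vectors $\xi=(v+v')/\sqrt2$ and $\xi'=(v-v')/\sqrt2$ are independent, each with the law of $v$, and
\begin{equation*}
T_1=\expct\{2\xi^\top F\xi'\mid v\}.
\end{equation*}
Given $\xi'$, the map $f=F\xi'$ has $\Lambda=\cc|\xi'|_\infty$ by~\eqref{eq:Lip}. The $L^k$ norm of $|\xi'|_\infty$ is at most $M^{1/k}\sqrt{\kappa k}\leq\cc\sqrt\ell$. Since $\sup_{\Sset_r}T_1\geq0$, Jensen's inequality and~\eqref{eq:process} give
\begin{equation}\label{eq:T1}
\Big\|\sup_{\Sset_r}T_1\Big\|_{L^k}\leq\cc\sqrt\ell\,\psi(r).
\end{equation}

For $T_2$, let $\chi$ clip each entry of a vector to $[-\varsigma,\varsigma]$. This map is $1$-Lipschitz, and $|\xi-\chi(\xi)|_1\leq|\xi|^2/\varsigma$. Put
\begin{equation*}
f=2F\chi(b-z)+4\kappa^2R^{-1}\chi(z).
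\end{equation*}
The event $|v|_\infty\leq\cc\sqrt\ell$ has probability at least $1-\delta/2$. On this event, the row sum bounds give
\begin{equation*}
|T_2-v^\top f|\leq\cc_1\sqrt\ell\,r/\varsigma\quad\text{on }\Sset_r,
\end{equation*}
where $\cc_1$ is a fixed value of $\cc$. Let $\epsilon_0=1/(64\kappa^3)$ and choose $\varsigma=\cc_1\sqrt\ell/\epsilon_0$. By~\eqref{eq:Lip}, the bound~\eqref{eq:process} applies to $f$ with $\Lambda=\cc\sqrt\ell$. Together with~\eqref{eq:T1} and Markov's inequality, this shows that, outside a further event of probability $2e^{-k}$,
\begin{equation*}
\sup_{\Sset_r}T\leq\epsilon_0r+\cc_2\sqrt\ell\,\psi(r),
\end{equation*}
where $\cc_2$ does not depend on $\nu$ or $r$. Choose $\nu=(\epsilon_0/(\cc_2\ell))^2$. The right-hand side is then at most $2\epsilon_0r+\cc\sqrt{\ell^3dr}$. This is at most $3\epsilon_0r$ for $r\geq r_0:=\cc\,\ell^3d+a$.

Finally, if $|v|_\infty\leq\cc\sqrt\ell$, then~\eqref{eq:compact} shows that all points in the lemma have $\Err\leq\cc(N\ell+a)$. Hence, $O(\ell)$ radii $r=2^jr_0$ suffice to cover them, and the union of the exceptional events has probability at most $\delta$. For each point, the smallest such radius with $\Err\leq r$ satisfies $r\leq2\Err+r_0$. Thus $T\leq6\epsilon_0\Err+3\epsilon_0r_0$, which proves the lemma.

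\subsection{Proof of Lemma~\ref{lem:local}}

Here, $r$ is again the fixed radius in the definition of $\Uset$. No constant $\cc$ below depends on $\cc_0$. Hence,~\ref{ass:lev} makes each occurring $\cc\,\zeta$ as small as required.

By~\eqref{eq:normal}, $1/N\leq\lambda$. Each block row of $\Psi$ has at most $n$ nonzero blocks, so $\|\Psi\|^2\leq n\lambda$. On $\Uset$, it follows that
\begin{gather*}
\|\Sigma-\Sigma_*\|+\|\Omega-\Omega_*\|+\|D\|+\|\Psi\rep{Z}\Psi^\top\|\leq\cc\,\zeta,\\
\sqrt N\fro{\Sigma-\Sigma_*}+\fro{D}+\fro{\Psi\rep{Z}\Psi^\top}\leq\cc\sqrt r,
\end{gather*}
where $D=H-H_*$, and where we used $\fro{W}^2\leq\|W\|\Tr W$ for $W\succeq0$. Both $\|H_*\|^2$ and $\|H_*^{-1}\|^2$ are at most $\kappa$. Therefore, $\|H^{-1}\|\leq\cc$, $\|\Delta\|\leq\cc\,\zeta$, and $\fro{\Delta}\leq\cc\sqrt r$. The margin in~\ref{ass:lev} now gives i).

Put $\pi=R^{-1}\tilde y$ and $\varepsilon=H^{-1}\tilde y$, and let $\pi_*=R_*^{-1}v$ and $\varepsilon_*=H_*^{-1}v$. Then
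\begin{align*}
\pi-\pi_*&=R^{-1}(b-z-\Delta\pi_*),\\
\varepsilon-\varepsilon_*&=H^{-1}(b-z-D\varepsilon_*).
\end{align*}
With probability at least $1-\delta/2$, all entries of the Gaussian vectors $\pi_*$ and $\varepsilon_*$ have modulus at most $\cc\sqrt\ell$. By~\eqref{eq:band}, we then have on $\Uset$
\begin{equation}\label{eq:resid}
|\pi-\pi_*|+|\varepsilon-\varepsilon_*|\leq\cc\sqrt{\ell r}.
\end{equation}

Next, consider vectors $f(o)=f_0(o)+W(o)v$ that depend linearly on a vector $o$ of dimension at most $d$. Call $f$ \textit{regular} if, for $|o|=1$,
\begin{equation*}
|f_0|\leq\cc,\qquad\fro{W}\leq\cc,\qquad\|W\|\leq\cc\sqrt\lambda .
\end{equation*}
Let $\expct_*$ denote expectation for $v\sim\mathcal{N}(0,R_*)$. For regular $f$ and $f'$, we claim that, with probability at least $1-\delta/10$,
\begin{equation}\label{eq:conc}
|f^\top f'-\expct_*f^\top f'|\leq\cc\,\zeta\quad\text{for all }|o|=1 .
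\end{equation}
Indeed, for fixed $o$, the part that is linear in $v$ has standard deviation at most $\cc\sqrt\lambda$. The matrix $W^\top W'$ of the quadratic part has Frobenius norm at most $\cc\sqrt\lambda$ and spectral norm at most $\cc\lambda$. Apply the Gaussian tail bound and~\ref{f:HW} with $s$ a large absolute multiple of $d+\ell$, and then~\ref{f:net}. The deviation from the mean is uniformly at most $\cc(\sqrt{\lambda s}+\lambda s)\leq\cc\,\zeta$. Replacing $\Ro$ by $R_*$ changes the mean by at most $\cc\sqrt{\lambda a}\leq\cc\,\zeta$. This proves~\eqref{eq:conc}, which we use for five pairs.

For ii), take a unit vector $o\in\sR^m$ and let $Y=\Psi\rep{o}$. Then $\fro{Y}=1$ and $\|Y\|^2\leq n\lambda$, so $Y^\top\pi_*$ is regular. Moreover, $\expct_*|Y^\top\pi_*|^2=\Tr(Y^\top R_*^{-1}Y)$. By~\eqref{eq:resid},~\eqref{eq:conc}, and $\|\Delta\|\leq\cc\,\zeta$,
\begin{align*}
o^\top(\nabla_ZJ)o&=(1+\mu)\Tr(Y^\top R^{-1}Y)-|Y^\top\pi|^2\\
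&\geq\mu\Tr(Y^\top R_*^{-1}Y)-\cc\,\zeta\\
&\geq\mu/\kappa-\cc\,\zeta>0 .
\end{align*}

For iii), let $Z=0$, so that $\pi=H^{-\top}\rep{\Omega}\varepsilon$. Take a unit direction $o=(\dot\beta,\dot\Theta,\sqrt N\dot\Omega)$, and put $\dot H=\Psi\rep{\dot\Theta}$ and
\begin{equation*}
f_1=H^{-1}(\Phi\dot\beta+\dot H\varepsilon),\qquad f_2=\dot H^\top\pi-\rep{\dot\Omega}\varepsilon .
\end{equation*}
Differentiating $H\varepsilon=y-\Phi\beta$ gives $\dot\varepsilon=-f_1$ and $\ddot\varepsilon=2H^{-1}\dot Hf_1$. Hence,
\begin{align}
\dot V&=-2\varepsilon^\top\rep{\Omega}f_1+\varepsilon^\top\rep{\dot\Omega}\varepsilon-N\Tr(\Sigma\dot\Omega),\label{eq:Vdot}\\
\ddot V&=2f_1^\top\rep{\Omega}f_1+4f_2^\top f_1+N\Tr\big((\Sigma\dot\Omega)^2\big).\label{eq:Vddot}
\end{align}
Define $f_{1*}$ and $f_{2*}$ by replacing $H$, $\varepsilon$, and $\pi$ with $H_*$, $\varepsilon_*$, and $\pi_*$. Both $\dot H$ and $\rep{\dot\Omega}$ have Frobenius norm at most one and spectral norm at most $\sqrt{n\lambda}$. So $f_{1*}$, $\rep{\Omega}_*f_{1*}$, and $f_{2*}$ are regular, and~\eqref{eq:conc} gives $|f_{i*}|\leq\cc$. Since
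\begin{equation*}
f_1-f_{1*}=H^{-1}\big(\dot H(\varepsilon-\varepsilon_*)-Df_{1*}\big),
\end{equation*}
it follows from~\eqref{eq:resid} that $|f_1-f_{1*}|\leq\cc\,\zeta$. The same bound for $f_2-f_{2*}$ follows directly from~\eqref{eq:resid}. By~\eqref{eq:conc}, $\ddot V$ is therefore within $\cc\,\zeta$ of
\begin{equation*}
2\expct_*f_{1*}^\top\rep{\Omega}_*f_{1*}+4\expct_*f_{2*}^\top f_{1*}+N\Tr\big((\Sigma_*\dot\Omega)^2\big).
\end{equation*}
This is the expected Hessian form under the reference model, that is, $2o^\top\Fish o$.

With $W=H_*^{-1}\dot H$, the middle expectation equals $\Tr\big((\rep{\Omega}_*W-\rep{\dot\Omega})W\rep{\Sigma}_*\big)$. It vanishes because $W$ is strictly block lower triangular. The first expectation is
\begin{equation*}
\dot\beta^\top\Phi^\top R_*^{-1}\Phi\dot\beta+\Tr(R_*^{-1}\dot H\rep{\Sigma}_*\dot H^\top)\geq\frac{|\dot\beta|^2+\fro{\dot\Theta}^2}{\kappa},
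\end{equation*}
and the last term is at least $N\fro{\dot\Omega}^2$. Both are at most $\cc$. Thus $\kappa^{-1}I\preceq2\Fish\preceq\cc I$, and the proof is complete.

\end{document}
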